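# Median graphs, maxflow and overlapping isolating cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy whose terms are distances in a tree with $k$ labels can be minimized with $O(\log k)$ maxflow computations. Gridchyn and Kolmogorov used a generalization of this fact to accelerate Kovtun's method for the Potts model. We ask whether the label space has to be a tree. For *median graphs*, the higher-dimensional analogues of trees, the classical algorithm uses one maxflow per class of parallel edges, up to $k-1$ in total. We show that polylogarithmically many in $k$ and $\Lambda$ suffice for every median graph. Here the unary terms are sums of distances to given labels, the weights are positive integers with sum $\Lambda$, and the label graph is preprocessed once in near-linear expected time.

The main tool is an isolating cuts lemma for *overlapping* terminal sets. If no $\omega+1$ of the sets intersect pairwise, then their minimum cuts can all be computed with $\omega$ times polylogarithmically many maxflows. Under the Orthogonal Vectors conjecture the exponent of $\omega$ cannot be improved.

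## 1. Introduction

This paper studies energies whose terms are shortest-path distances in a graph $M$ with $k$ labels. When $M$ is a tree, the energy decomposes into one binary problem per edge of $M$ [20]. Felzenszwalb et al. [13] showed that all these problems together cost only $O(\log k)$ maxflows. Gridchyn and Kolmogorov [14] extended this to convex unary terms. Applied to a star, their algorithm yields the $k$ cuts of Kovtun's method [21].

The decomposition holds beyond trees. Chepoi [8] showed that it works whenever $M$ is a *median graph*. This class contains trees, grids, distributive lattices, and the families of attribute sets defined by implication and exclusion constraints. It is natural to ask whether the speed-up extends as well.

The tree algorithms rely on a property that is lost in dimension two: after one maxflow, every node goes to exactly one of two independent subproblems. Covering $M$ by trees does not help enough. The cliques of a triangle-free graph $F$ form a two-dimensional median graph, and embedding it isometrically in a product of trees takes $\chi(F)$ factors [4]. For Ramsey graphs [19] this number is $k^{1/3-o(1)}$.

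Our main result is that the speed-up nevertheless holds for all median graphs, provided that the unary terms are sums of distances. For polynomially bounded integer weights, an energy with $m$ terms is minimized exactly in expected time $(m+k)^{1+o(1)}$. To our knowledge, the best previous bound for general median graphs was Chepoi's, which gives $km^{1+o(1)}$ with current maxflow algorithms.

The idea is to let the subproblems overlap, and to set aside the nodes that belong to too many of them. We show that the weight of the boundary of this deferred set can be halved in each pass. The resulting theorem on overlapping terminal sets is our second contribution. We also prove a conditional lower bound for it.

**Other related work.** For disjoint terminal sets, computing all cuts with a logarithmic number of maxflows is known as the *isolating cuts lemma* of Li and Panigrahi [23] and Abboud et al. [1]. Ibaraki et al. [17] used a similar recursion earlier for multiflows and laminar families. Hochbaum [16] treated the case when $M$ is a path.

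Our energy is also called the multifacility location or minimum 0-extension problem. Karzanov [18] and Hirai [15] determined the graphs for which it is tractable. The algorithms for that larger class solve a sequence of linear programs [12, 15]. For a single free node, a linear-time algorithm on median graphs is given in [5]. Compact encodings of the vertices of median graphs, which we need in Section 4 in a different form, appear in [6, 9].

## 2. Preliminaries

Let $M$ be a connected graph with vertex set $\mathcal D$, $k=|\mathcal D|\ge2$, and shortest-path metric $d$. We consider the energy
$$
g(x)=\sum_{i}\sum_{c\in\mathcal D}\lambda_{ic}\,d(x_i,c)+\sum_{\{i,j\}}\lambda_{ij}\,d(x_i,x_j).\tag{1}
$$
It is given by its $m$ nonzero terms. Their weights are positive integers with sum $\Lambda\ge 2$.

We replace each unary term with an edge to a new node, called a *terminal*, whose label is fixed. This gives a graph $G=(V,E)$ with $m$ edges and a set $T\subseteq V$ of terminals with labels $c_v$. Components without terminals can be discarded, so we assume that every component has a terminal and an edge. We write $\delta(X)$ for the weight of the edges leaving $X\subseteq V$, and $\lambda(X,Y)$ for the weight of the edges between disjoint sets $X$ and $Y$.

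By "$r$ maxflow computations" we mean a sequence of minimum cut computations on graphs with $O(m)$ edges each and $O(rm)$ edges in total.

**Terminal cuts.** For a set $A_a\subseteq T$, let $X_a$ be the inclusion-minimal minimizer of $\delta(X)$ subject to $X\cap T=A_a$. It is unique by submodularity. The following facts are standard.

**Proposition 1.**

(a) *Let $A_a\subseteq I\subseteq R$ and $X_a\subseteq R$. If $Z$ minimizes $\delta$ subject to $I\subseteq Z\subseteq R$, then $X_a\subseteq Z$.*

(b) *If $A_a\subseteq A_b$ then $X_a\subseteq X_b$.*

(c) *If $A_a\cap A_b=\varnothing$ then $X_a\cap X_b=\varnothing$.*

*Proof.* In (a) we have $\delta(Z\cup X_a)\ge\delta(Z)$, so submodularity gives $\delta(Z\cap X_a)\le\delta(X_a)$. The terminals of $Z\cap X_a$ are exactly $A_a$, so $Z\cap X_a=X_a$ by minimality. Part (b) is the case $I=A_b$, $R=V-(T-A_b)$. For (c), use $\delta(X_a-X_b)+\delta(X_b-X_a)\le\delta(X_a)+\delta(X_b)$. Both differences are feasible for their respective problems. Hence both are optimal, and minimality applies again. ∎

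**Median graphs.** The graph $M$ is *median* if, for any three vertices, exactly one vertex lies on shortest paths between each two of them. Its *dimension* $D\le\log_2k$ is the largest dimension of a hypercube in $M$. We use the following known facts (see [3] and [5, Section 3]).

Declare opposite edges of a 4-cycle equivalent, and take the transitive closure. Deleting a resulting class of edges splits $M$ into two convex parts, called *halfspaces*. Fix a root $o\in\mathcal D$. Let $\mathcal H$ be the set of halfspaces not containing $o$, one per class, so $|\mathcal H|<k$. Put $\mathcal H(x)=\{h\in\mathcal H: x\in h\}$.

- **(M1)** $d(x,y)=|\mathcal H(x)\triangle\mathcal H(y)|$.
- **(M2)** Pairwise intersecting halfspaces have a common vertex.
- **(M3)** Two members of $\mathcal H$ that are neither disjoint nor nested are said to *cross*. At most $D$ members cross pairwise.
- **(M4)** A vertex has at most $D$ *predecessors*, that is, neighbors closer to $o$. Two members of $\mathcal H$ cross iff their classes contain edges from some vertex to two of its predecessors.

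For $h\in\mathcal H$ let $A_h=\{v\in T:c_v\in h\}$, and let $X_h$ be the corresponding cut.

**Theorem 2 ([8]).** *There is a labeling $x$ with $\mathcal H(x_i)=\{h:i\in X_h\}$ for all $i\in V$, and it minimizes $g$.*

*Proof.* Fix $i$. For each $h\in\mathcal H$, select $h$ if $i\in X_h$, and its complement otherwise. Two selected complements share $o$. Two selected members of $\mathcal H$ intersect by Proposition 1(c). A selected $h$ meets a selected complement of $h'$, since otherwise $h\subseteq h'$, which contradicts Proposition 1(b). By (M2) the selected halfspaces share a vertex $x_i$. For a terminal $v$ this vertex is $c_v$.

By (M1), $g(x)=\sum_h\delta(\{i:x_i\in h\})$ for every labeling that agrees with the terminals. Our labeling minimizes each summand. ∎

The same labeling stays optimal if each class of edges is given its own positive length. We now state our two results.

**Theorem 3.** *Let $A_1,\dots,A_q\subseteq T$, $q\ge2$, be nonempty sets such that any $\omega+1$ of them include two disjoint ones. Then $X_1,\dots,X_q$ can be computed deterministically with*
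$$
r=O\big(\omega\,\log^2q\,\log^2(\omega\Lambda)\big)
$$
*maxflow computations and $O(rm\log(\omega\Lambda))$ additional time.*

The case $\omega=1$ is the setting of the isolating cuts lemma. For general $\omega$, Proposition 1(c) shows that every node lies in at most $\omega$ of the sets $X_a$. The output is therefore small, and the difficulty is to locate it.

**Theorem 4.** *A median graph $M$ with $k$ vertices and dimension $D$ can be preprocessed in expected time $O(k\log^4k)$. After that, any energy (1) can be minimized deterministically with $O(D^2\log^3k\,\log^2(k\Lambda))$ maxflow computations and $m\cdot\mathrm{polylog}(k\Lambda)$ additional time.*

With the maxflow algorithm of [7] and $\Lambda\le m^{O(1)}$, the total expected time is $(m+k)^{1+o(1)}$.

Section 3 presents the algorithm for Theorem 3, and Section 4 derives Theorem 4 from it. Section 5 describes the bookkeeping for both. Section 6 proves the lower bound.

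## 3. Algorithm for overlapping terminal sets

By adding empty sets we may assume that $q=2^L$. This preserves the hypothesis on $\omega$. As in [14], we arrange the indices in a complete binary tree. Its nodes are intervals $\Gamma\subseteq[q]$, which we call *groups*. Set
$$
p=(\omega+1)\lceil 2+\ln(\omega\Lambda)\rceil,\qquad J=16pL .
$$

The algorithm maintains a *deferred set* $W\subseteq V-T$ and sets $O_a\subseteq V-W$ that satisfy
$$
O_a\cap T=A_a,\qquad X_a\subseteq O_a\cup W,\qquad\text{every node lies in at most }2p\text{ sets }O_a.\tag{2}
$$
Thus a node outside $W$ has a short list of candidate indices, while nothing is known about the nodes of $W$. We write $O_\Gamma=\bigcup_{a\in\Gamma}O_a$.

One iteration has two stages. The first stage descends the binary tree and computes one cut per group. Nodes that appear in too many of these cuts are moved to a set $H$. From then on they are fixed to the source side of every subproblem, so they no longer add to the cost. The second stage computes one cut per index and derives a new deferred set. Both stages use the following notion.

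**Definition 5.** *Consider a finite family of sets that all contain $H$. For $i\notin H$ let $N_i$ be the number of members containing $i$, and put $N_i=\infty$ for $i\in H$. The* overlap sets *of the family are $P_s=\{i:N_i\ge s\}$, $s=1,2,\dots$*

**Algorithm 1.**

1. Set $W:=V-T$ and $O_a:=A_a$ for all $a$.
2. **While** $W\ne\varnothing$, repeat lines 3–9.
3. &emsp;Set $H:=\varnothing$ and $Y_{[q]}:=W$.
4. &emsp;**For** depth $1,\dots,L$, execute lines 5–6.
5. &emsp;&emsp;For each group $\Gamma$ at this depth, with parent $\Gamma'$, let $Y_\Gamma$ minimize $\delta(Y\cup O_\Gamma)$ subject to $H\subseteq Y\subseteq Y_{\Gamma'}\cup H$.
6. &emsp;&emsp;Among the overlap sets $P_1,\dots,P_J$ of these $Y_\Gamma$, take one with the smallest $\delta$ as the new $H$.
7. &emsp;For each $a$, let $Z_a$ minimize $\delta(Z)$ subject to $A_a\cup H\subseteq Z\subseteq O_a\cup Y_{\{a\}}\cup H$.
8. &emsp;Among the overlap sets $P_{p+1},\dots,P_{2p}$ of the $Z_a$, take one with the smallest $\delta$ as the new $W$.
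9. &emsp;Set $O_a:=Z_a-W$ for all $a$.
10. For each $a$, return the minimal minimizer of $\delta(X)$ subject to $A_a\subseteq X\subseteq O_a$.

The next two propositions control the deferred nodes. Both assume that (2) holds at the start of the iteration. They are proved in Section 3.1.

**Proposition 6.** *Each execution of line 6 increases $\delta(H)$ by at most $\delta(W)/(4L)$.*

**Proposition 7.** *The set chosen in line 8 has boundary weight at most $2\delta(H)$.*

*Proof of Theorem 3.* Every terminal lies in at most $\omega$ sets $A_a$, so (2) holds after line 1. Suppose that it holds at the start of an iteration.

Throughout lines 3–7, the sets $H$ and $Y_\Gamma$ are contained in $W$. We claim that $X_a\subseteq O_a\cup Y_\Gamma$ whenever $a\in\Gamma$. This is true at the root. For a child $\Gamma$ of $\Gamma'$, apply Proposition 1(a) with $I=O_\Gamma\cup H$ and $R=O_\Gamma\cup Y_{\Gamma'}\cup H$. It gives $X_a\cap W\subseteq Y_\Gamma$, and (2) gives $X_a-W\subseteq O_a$. This proves the claim. Another application of Proposition 1(a) shows that $X_a\subseteq Z_a$ in line 7.

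Since $Z_a\cap T=A_a$ and $p\ge\omega$, the new $W$ contains no terminal. A node outside it lies in fewer than $2p$ sets $Z_a$. Hence line 9 restores (2). In particular, line 10 returns the sets $X_a$.

By Proposition 6 we have $\delta(H)\le\delta(W)/4$ at line 7. By Proposition 7 the iteration therefore at least halves $\delta(W)$. The weights are integers, so $\delta(W)=0$ after at most $1+\log_2\Lambda$ iterations. At that point $W$ is a union of components without terminals, so it is empty.

It remains to count the maxflows. Call a node *free* in a subproblem if the constraints do not fix its side. After contracting the other nodes into a source and a sink, the size of the subproblem is bounded by the sum of the degrees of its free nodes.

After line 6, a node outside $H$ lies in fewer than $J$ sets $Y_\Gamma$ of the current depth. So every node is free in at most $2J$ subproblems in one execution of line 5. It is free in at most $J+2p$ subproblems in line 7, and in at most $2p$ in line 10. One iteration thus takes $O(JL)=O(pL^2)$ maxflow computations, which gives the stated total. The additional time is bounded in Section 5. ∎

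### 3.1 Proof of Propositions 6 and 7

Given a family and a set $H$ as in Definition 5, write
$$
b_s=\delta(P_s),\qquad S(t)=b_1+\dots+b_t .
$$
An edge $\{i,j\}$ with $N_i\ge N_j$ is counted in $b_s$ exactly when $N_j<s\le N_i$.

Let $B_i$ be the set of indices of the members that contain $i$. The total boundary weight of the family equals $\sum_{\{i,j\}\in E}\lambda_{ij}|B_i\triangle B_j|$. In both proofs we shrink each $B_i$ to a set $B_i'$, and compare the two families edge by edge through
$$
e_{ij}=|B_i\triangle B_j|-|B'_i\triangle B'_j| .
$$
The comparison will bound $S(t)$ in terms of the unknown $b_{t+1}$. The following lemma replaces that term with $\delta(H)$.

**Lemma 8.** *Let $s\ge1$. If $S(t)\le K+t\,b_{t+1}$ for all $t\ge s$, then $S(t)\le K+t\,\delta(H)$ for all $t\ge s$.*

*Proof.* Put $\varphi(t)=(S(t)-K)/t$. The hypothesis says that $\varphi(t)\le b_{t+1}$. Therefore
$$
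\varphi(t+1)=\frac{t\varphi(t)+b_{t+1}}{t+1}\ge\varphi(t).
$$
For large $t$ we have $P_t=H$, so $\varphi(t)\to\delta(H)$. A nondecreasing sequence is bounded by its limit. ∎

**Proposition 6.** Consider the family $(Y_\Gamma)$ computed in line 5, and let $H$ have its value before line 6. Fix $t\ge1$. Put $B_i'=B_i$ if $N_i>t$, and $B'_i=\varnothing$ otherwise. This replaces $Y_\Gamma$ with $Y'_\Gamma=Y_\Gamma\cap P_{t+1}$, which is feasible in line 5.

For $Y\subseteq W$ we have $\delta(Y\cup O_\Gamma)=\delta(Y)+\delta(O_\Gamma)-2\lambda(Y,O_\Gamma)$. The optimality of $Y_\Gamma$ then gives
$$
\delta(Y_\Gamma)-\delta(Y'_\Gamma)\le 2\lambda(W,O_\Gamma).
$$
The groups at one depth are disjoint, so by (2) every node lies in at most $2p$ of the sets $O_\Gamma$. Summing over $\Gamma$ yields
$$
\sum_{\{i,j\}\in E}\lambda_{ij}e_{ij}\le 4p\,\delta(W).
$$

Now take an edge with $N_i\ge N_j$. There are three cases.

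- If $N_j>t$, then $e_{ij}=0$.
- If $N_i\le t$, then $e_{ij}\ge N_i-N_j$.
- If $N_j\le t<N_i$, then $e_{ij}=|B_i\triangle B_j|-|B_i|\ge-N_j=(t-N_j)-t$.

In each case the right-hand side is the coefficient of $\lambda_{ij}$ in $S(t)-t\,b_{t+1}$. Hence $S(t)\le4p\,\delta(W)+t\,b_{t+1}$ for all $t\ge1$.

Lemma 8 gives $S(J)\le 4p\,\delta(W)+J\delta(H)$. So some $s\le J$ has
$$
b_s\le\delta(H)+\frac{4p\,\delta(W)}{J}=\delta(H)+\frac{\delta(W)}{4L}.\qquad∎
$$

**Proposition 7.** This is the step that uses the hypothesis on pairwise intersections. We first define a map $\rho$ on subsets of $[q]$. It plays the role of the retractions used for 0-extensions in [18], and it is needed only in the analysis.

Given $B\subseteq[q]$, go through the pairs $\{a,b\}$ with $A_a\cap A_b=\varnothing$ in a fixed order. Whenever both indices are still present, delete both. Let $\rho(B)$ be the result. The map has three properties.

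1. $\rho(B)\subseteq B$ and $|\rho(B)|\le\omega$, because the sets indexed by $\rho(B)$ intersect pairwise.
2. $\rho(B)=B$ if the sets indexed by $B$ share a terminal.
3. $|\rho(B)\triangle\rho(B')|\le|B\triangle B'|$. Indeed, one step acts on two coordinates, sending $11$ to $00$ and fixing $00$, $01$ and $10$. Such a step does not increase Hamming distances.

Consider the family $(Z_a)$ computed in line 7, and fix $t\ge s>\omega$. Define
$$
B_i'=\begin{cases}
B_i&\text{if }N_i>t\quad(i\text{ is high}),\\
\varnothing&\text{if }s\le N_i\le t\quad(i\text{ is middle}),\\
\rho(B_i)&\text{if }N_i<s\quad(i\text{ is low}).
\end{cases}
$$
Nodes of $H$ are high. Terminals are low, and by property 2 they keep their sets. Thus $Z_a'=\{i:a\in B_i'\}$ satisfies $A_a\cup H\subseteq Z'_a\subseteq Z_a$, and so it is feasible in line 7. The optimality of the sets $Z_a$ gives $\sum\lambda_{ij}e_{ij}\le0$.

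For an edge with $N_i\ge N_j$, we compare $e_{ij}$ with the coefficient of $\lambda_{ij}$ in $S(t)-S(s)-\omega b_s-t\,b_{t+1}$.

| $i$ | $j$ | lower bound on $e_{ij}$ | coefficient |
|---|---|---|---|
| high | high | $0$ | $0$ |
| middle | middle | $N_i-N_j$ | $N_i-N_j$ |
| low | low | $0$ | $0$ |
| high | middle | $-N_j$ | $-N_j$ |
| middle | low | $N_i-N_j-\omega$ | $N_i-s-\omega$ |
| high | low | $-N_j$ | $-s-\omega$ |

The third row uses property 3, and the fifth uses property 1. The fourth and sixth rows use $|B_i\triangle B_j'|\le|B_i\triangle B_j|+|B_j-B'_j|$. A low node has $N_j<s$, so in every row the lower bound is at least the coefficient. Hence
$$
S(t)\le S(s)+\omega b_s+t\,b_{t+1}\qquad\text{for all }t\ge s>\omega .
$$

For each $s$ with $\omega<s\le 2p$, apply Lemma 8 with $K=S(s)+\omega b_s$ and take $t=2p$. In terms of
$$
\tau(s)=S(2p)-S(s)-2p\,\delta(H),
$$
the conclusion is $\tau(s)\le\omega b_s$. In particular $\tau(\omega+1)\le\omega\Lambda$.

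For larger $s$ we substitute $b_s=\tau(s-1)-\tau(s)$ and obtain $\tau(s)\le\frac{\omega}{\omega+1}\tau(s-1)$. Therefore
$$
\tau(p)\le\omega\Lambda\,e^{-(p-\omega-1)/(\omega+1)}<1 .
$$
Since $\tau(p)$ is an integer, $\tau(p)\le0$. This means that $b_{p+1}+\dots+b_{2p}\le2p\,\delta(H)$, so one of these $p$ terms is at most $2\delta(H)$. ∎

## 4. Minimization algorithm for general $M$

Theorem 3 cannot be applied to all of $\mathcal H$ at once, because a long chain of nested halfspaces intersects pairwise. Chains, however, can be handled by bisection. We therefore partition $\mathcal H$ into chains and apply Theorem 3 only to their *tops*, that is, their largest members.

For trees, the heavy path decomposition provides a suitable partition. In general we use a random order, with the analysis of least-element lists due to Cohen [10].

**Proposition 9.** *$\mathcal H$ can be partitioned into chains so that every vertex of $M$ lies in at most $\omega=\lfloor5D^2\log_2k\rfloor$ tops.*

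*Proof.* Order the vertices of $M$ uniformly at random. Assign each $h\in\mathcal H$ to its earliest vertex, which we call its *owner*. Halfspaces with the same owner intersect, so any two of them are nested or cross. By (M3) and Dilworth's theorem they can be partitioned into at most $D$ chains. These are the chains of our partition.

Fix a vertex $x$. For the same reason, $\mathcal H(x)$ is a union of at most $D$ chains, which we choose independently of the random order. Consider one of them, and list the vertices of $M$ so that each member of this chain is a prefix of the list. The owner of a member is then a *record*: it comes earlier in the random order than all vertices listed before it.

The $j$-th listed vertex is a record with probability $1/j$, and these events are independent. So the number $R$ of records satisfies
$$
\mathbb E\,2^R=\prod_{j=1}^k(1+1/j)=k+1 ,
$$
and hence $\Pr[R>5\log_2k]\le(k+1)/k^5$.

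Take a union bound over at most $kD\le k^2$ chains. With probability at least $1/2$, every $\mathcal H(x)$ has at most $5D\log_2k$ distinct owners. Each owner accounts for at most $D$ tops. ∎

Define the *code* of a vertex $x$ as the list of chains whose top contains $x$, together with the number of members of each such chain that contain $x$. A code has at most $\omega$ entries. It determines $\mathcal H(x)$, and therefore $x$.

*Proof of Theorem 4.* The preprocessing computes the partition and a sorted table of all codes (see Section 5). By (M2) and Proposition 9, any $\omega+1$ tops include two disjoint ones, and their terminal sets are then disjoint as well.

We read the nonempty sets $A_h$ for the tops $h$ from the codes of the terminals. The remaining tops have $X_h=\varnothing$. Theorem 3 computes $X_h$ for all tops with $O(D^2\log^3k\,\log^2(k\Lambda))$ maxflow computations. Every node lies in at most $\omega$ of these sets.

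Now consider a chain $h_1\supset\dots\supset h_\ell$. By Proposition 1(b), $X_{h_1}\supseteq\dots\supseteq X_{h_\ell}$. For $i\in X_{h_1}$ we need the number $n_i=\max\{j:i\in X_{h_j}\}$. For terminals it is given by their codes. For the other nodes we find it by bisection, as in [16].

At each round the range $\{1,\dots,\ell\}$ is partitioned into intervals, and each node knows the interval that contains $n_i$. For an interval with at least two elements, let $j$ be the first index of its upper half. Membership in $X_{h_j}$ is already known for the nodes of all other intervals and for the nodes outside $X_{h_1}$. Fix those nodes and the terminals accordingly. The minimal minimum cut on the remaining nodes is then $X_{h_j}$, and it halves the interval. Intervals without free nodes are skipped.

In one round, each node is free in at most one subproblem per top whose cut contains it. All chains together therefore take $O(\omega\log k)$ maxflow computations.

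For each node $i$, the numbers $n_i$ form the code of the label $x_i$ from Theorem 2. We look this label up in the table. ∎

## 5. Implementation details

**Algorithm 1.** We store $H$ and $W$ as marks on the nodes, and store the sets $Y_\Gamma-H$ and $Z_a-H$ as lists. Each node $j$ also keeps the sorted list of the at most $2p$ indices $a$ with $j\in O_a$.

A subproblem is built by scanning the edges of its free nodes. In line 5, a neighbor that is not free belongs to the source iff it lies in $H\cup O_\Gamma$. Since $\Gamma$ is an interval, one binary search decides this. Lines 7 and 10 are similar.

The numbers $N_i$ are obtained by scanning the computed sets. An edge contributes to an interval of the values $b_s$, so all the required values follow from prefix sums. Finally, $q=O(\omega m)$, because the original sets are nonempty and each terminal lies in at most $\omega$ of them. Thus the loops over groups are also within the time bound of Theorem 3.

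**Owners.** The graph $M$ has at most $kD$ edges, and its edge classes can be computed in linear time [5].

The edges from a vertex $z$ to its predecessors correspond exactly to the inclusion-minimal members of $\mathcal H(z)$. Indeed, if $h$ is minimal, then replacing $h$ by its complement leaves the halfspaces containing $z$ pairwise intersecting, and (M2) yields the predecessor. Conversely, if $h'\subsetneq h$ are both in $\mathcal H(z)$, then no vertex lies in $h'$ and outside $h$, so $h$ cannot be removed alone.

We process the vertices $y$ in the random order. Starting at $y$, we repeatedly move to a predecessor along an edge whose halfspace has no owner yet, and make $y$ its owner. The walk stops when no such edge exists.

The halfspaces owned by earlier vertices are closed under taking supersets. So if $\mathcal H(z)$ has a member without an owner at the current vertex $z$, then it has a minimal member without an owner. Consequently the walk finds exactly the halfspaces owned by $y$. Of two nested ones, it finds the smaller first. All walks together take $O(kD)$ time.

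**Chains and codes.** Using (M4), we list the at most $kD^2$ crossing pairs and sort them. Two halfspaces with the same owner can then be compared in $O(\log k)$ time.

Daskalakis et al. [11, Theorem 9] show that a poset of size $n$ and width at most $D$ can be partitioned into at most $D$ chains with $O(Dn\log n)$ comparisons and $O(D^2n\log n)$ operations. We apply this to each owner.

The code of a vertex is obtained from the code of a predecessor by one increment. If some code exceeds $\omega$ entries, we restart with a new random order. The expected number of attempts is at most two. Including the sorting of the codes, the expected time is $O(kD^2\log^2k)\subseteq O(k\log^4k)$.

## 6. Relation to orthogonal vectors

One might hope to improve the factor $\omega$ in Theorem 3, or to replace it with the largest number of sets that contain a single terminal. We show that neither is likely.

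The *Orthogonal Vectors conjecture* states the following. For every $\epsilon>0$, time $O(n^{2-\epsilon})$ is not enough to decide whether two lists of $n$ vectors in $\{0,1\}^{r}$, $r=\lceil\log^2n\rceil$, contain an orthogonal pair with one vector from each list. It follows from the Strong Exponential Time Hypothesis [24].

**Theorem 10.** *Assume the Orthogonal Vectors conjecture, and let $\epsilon>0$. No algorithm computes the values $\delta(X_1),\dots,\delta(X_q)$ in the setting of Theorem 3 in time $\omega^{1-\epsilon}m^{1+o(1)}$. This holds even if $\Lambda\le m^{O(1)}$ and every terminal lies in at most two sets $A_a$.*

The reduction is in the spirit of the maxflow lower bounds of [22]. Its majority gadget follows the interpolation argument of Baker and Pixley [2].

*Proof.* We may assume that no vector is zero. Split the first list into batches of $q=\lfloor n^{1/4}\rfloor$ vectors, and consider one batch $u_1,\dots,u_q$. Create a terminal $v_B$ for each $B\subseteq[q]$ with $|B|\le2$, and let $A_a=\{v_B:a\in B\}$. The hypothesis of Theorem 3 holds trivially with $\omega=q$.

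For any $B\subseteq[q]$ we build a node *of type $B$*, meaning that it lies in $X_a$ iff $a\in B$. If $|B|\le2$, we use $v_B$. Otherwise, split $B$ into three nearly equal parts $B_1,B_2,B_3$. Recursively build nodes of types $B-B_1$, $B-B_2$ and $B-B_3$, and join a new node to these three children.

The quantity $|B|-2$ shrinks by a factor of at least $3/2$ at each step. So the gadget has depth at most $1+\log_{3/2}q$ and size $O(q^3)$. Give weight $4n$ to the three edges below its root, and double the weight at each further level. The root will receive other edges of total weight at most $2n$.

At every non-terminal node of the gadget, a single child edge outweighs all edges that do not go to children. In a minimum cut the node therefore sides with the majority of its children. Each $a\in B$ belongs to two of the children's types, and each $a\notin B$ belongs to none. By induction every node has the claimed type.

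For each coordinate $j$, build a node $y_j$ of type $\{a:u_a[j]=0\}$. For each vector $z$ of the second list, with $s$ ones, create one more node. Join it to $y_j$ with weight $2$ whenever $z[j]=1$, and to $v_\varnothing$ with weight $2s-1$.

Let $c$ be the number of coordinates with $z[j]=1$ and $u_a[j]=0$. The edges at this node contribute
$$
\min\{2c,\ 4s-2c-1\}=2c-[c=s]
$$
to $\delta(X_a)$. Moreover, $c=s$ iff $z$ is orthogonal to $u_a$.

For all $a$ together, the sums of $2c$ over $z$ can be computed from the column counts of the second list in time $O(nr)$. The contributions of the gadgets can be computed in time $O(rq^4)=O(nr)$. Thus $\delta(X_a)$ reveals the number of vectors orthogonal to $u_a$.

The graph has $O(nr)$ edges and polynomially bounded weights. The assumed algorithm would process all $\lceil n/q\rceil$ batches in time $n^{2-\epsilon/4+o(1)}$, contradicting the conjecture. ∎

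## 7. Conclusions

For energies built from distances, the speed-up known for trees extends to all median graphs, at the price of further logarithmic factors. The argument also gives an isolating cuts lemma in which disjointness is replaced by a bound on pairwise intersecting subfamilies. Its dependence on that bound is conditionally optimal.

Two advantages of the tree algorithm of [14] are not recovered here. Its number of maxflows does not depend on the weights, and it allows general convex unary terms. We do not know whether either can be retained in dimension two. Our bounds are asymptotic, and the algorithm has not been tested experimentally.
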